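# HoloTube: Worst-Case Verification of Continuous-Depth Models from Linearly Many Random Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical verifiers such as GoTube bound the reachable states of a continuous-depth model by an inflated maximum over random trajectories. The known ways of proving that such a bound holds for *every* initial state cover the initial set with samples. Their cost is exponential in the dimension $n$ and, for expanding systems, in the horizon $T$. We show that for analytic models, such as tanh neural ODEs, no covering is needed if the perturbations are drawn from a *complex* Gaussian distribution. If one state of the initial ball violates a convex specification by a fixed margin, then a random complex perturbation of the center fails with probability $\Omega(1/T)$, in every dimension. The resulting algorithm, HoloTube, uses $O(T)$ samples, up to logarithms, and either abstains or returns a tube that with high confidence contains all executions. Its error does not accumulate over time. With a polynomial budget $N$, it certifies a radius within a factor $O(\sqrt{n/\log N})$ of the largest safe complex radius. We prove that this factor is optimal among simulation-based verifiers, and that deterministic ones can need $e^{\Omega(T)}$ simulations where HoloTube needs $O(T)$.

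## 1 Introduction

A bounding tube for a neural ODE encloses all executions that start in a given ball. Symbolic tools build it by propagating sets, and their errors compound from step to step. This is the wrapping effect. GoTube (Gruenbacher et al. 2022) instead simulates random initial states and multiplies the largest observed deviation by a factor $\mu>1$. In experiments it reaches horizons at which the symbolic tools fail. Its authors argue that randomness is what makes verification scale, and they identify the growth of the sample size with the dimension as a limitation.

Can a small number of random trajectories certify *all* trajectories? For independent real samples the outlook is poor. Run $\dot x=x-x^3$ for time $s$, and then run $\dot y=3(1-x^2)$ for one unit of time. An initial state with $|x|\le1$ has its $y$-coordinate displaced by
$$\frac{3(1-x^2)}{1-x^2+x^2e^{2s}} .$$
The displacement is $3$ at $x=0$. For $|x|\ge e^{-s/2}$ it is at most $3e^{-s}$, and its derivative is at most $6e^{-s/2}$ in absolute value. Unless a sample falls in an exponentially thin strip, the sampled states and Jacobians show almost no trace of the violation.

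We show that a violation cannot hide in this way among *complex* initial states. A holomorphic function obeys the maximum principle, so a large value at one point is connected to the boundary by a channel of large values. A narrow channel forces very fast growth, and a flow has had only time $T$ to produce that growth.

The obstacle is that a flow is not an entire function. The activation $\tanh$ has poles, polynomial ODEs blow up, and finitely many samples can miss a singularity. Assuming that the flow is holomorphic on the initial ball would assume much of what has to be verified. We avoid this by discounting the violation of the specification over time and stopping it before any singularity is reached. The result is a plurisubharmonic function on all of $\mathbb C^n$, even though the flow is not defined everywhere.

Our contributions are:

- **A statistical maximum principle.** The maximum over $O(T)$ complex samples bounds the maximum over an entire ball (Theorems 1 and 2). The only prior knowledge required is a bound on the speed of the vector field near the specification set.
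- **Tubes without wrapping.** HoloTube certifies the remainder of a Taylor model of any order at all reporting times (Theorem 3). It can also run on a real simulator, using $\tilde O(T^2)$ trajectories (Theorem 4).
- **Optimality and separation.** The certified radius is optimal up to a constant factor, and randomness saves an exponential number of simulations. Requiring the verifier to accept every system that is safe on a *real* ball forces exponential cost (Theorem 5).

## 2 Related Work

**Verification of continuous-time systems.** Flow\* (Chen, Ábrahám, and Sankaranarayanan 2013) and LRT-NG (Gruenbacher et al. 2020) propagate enclosures. Splitting the initial set restores accuracy, but complete algorithms of this kind use exponentially many boxes in $n$ (Zhang and Yap 2026). SLR (Gruenbacher et al. 2021) and GoTube cover the initial sphere by caps around samples. GoTube estimates the cap sizes from the samples.

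**Sampling-based reachability.** Lew et al. (2022) obtain worst-case guarantees by a covering argument. Liu et al. (2026) show that $\tilde O((Ce^{LT}/\epsilon)^n)$ independent endpoints give Hausdorff accuracy $\epsilon$, where $L$ is a one-sided Lipschitz constant. They prove a nearly matching lower bound for estimators that see only such endpoints. That bound does not apply here, because we know the initial ball and choose where to sample. Scenario methods need few samples, but they certify only *most* initial states (Calafiore and Campi 2006; Sivaramakrishnan et al. 2026).

**Randomized smoothing.** Cohen, Rosenfeld, and Kolter (2019) certify a Euclidean ball with dimension-free Gaussian sampling. Their certificate concerns a smoothed surrogate of the model. We borrow the idea of comparing shifted noise distributions, but certify the original model.

| Technique | Initial states covered | Object certified | Samples |
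|---|---|---|---|
| Covering arguments | all | the model | exponential in $n$ |
| Scenario methods | most | the model | polynomial |
| Randomized smoothing | all | a surrogate | independent of $n$ |
| **HoloTube** (analytic models, may abstain) | all | the model | linear in $T$, independent of $n$ |

**Potential theory.** Lemma 2 is an elementary form of Carleman's (1933) growth principle. Nazarov, Polterovich, and Sodin (2005) prove a related area bound for harmonic functions. Remez-type inequalities for plurisubharmonic and analytic functions are due to Brudnyi (1999) and Nazarov, Sodin, and Volberg (2003). They presuppose a function that is defined and bounded on a whole complex ball. Our discounted function is modeled on the escape rate of complex dynamics (Brolin 1965) and on discounted safety values (Akametalu et al. 2018). The factor $\sqrt{n/\log n}$ is known for radii of convex bodies (Brieden et al. 2001), whereas our sets of safe initial states are not convex.

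## 3 Setup

We write $\|\cdot\|$ for the Euclidean norm, and $B(x_0,r)\subset\mathbb R^n$ and $B^{\mathbb C}(x_0,r)\subset\mathbb C^n$ for closed Euclidean balls with real center $x_0$. States are measured in an arbitrary fixed norm $|\cdot|$ on $\mathbb C^n$.

A continuous function is *plurisubharmonic* (psh) if it is subharmonic on every complex line. This property is local and is preserved by finite maxima. If $g$ is holomorphic and $\psi$ is convex, then $\psi\circ g$ and $\ln^+|g|$ are psh.

**Definition 1 (Layered Model).** A layered model consists of convex functions $\psi_j:\mathbb C^{n_j}\to[0,\infty)$ for $0\le j\le k$, with $n_0=n$, and holomorphic maps
$$F_j:\{\psi_{j-1}<1\}\to\mathbb C^{n_j},\qquad \psi_j\circ F_j\le\Lambda_j/2\qquad(1\le j\le k),$$
where $\Lambda_j\ge1$. Its *log-gain* is $H=\sum_j\ln\Lambda_j$. The execution from $z$ is $z_0=z$, $z_j=F_j(z_{j-1})$, for as long as it is defined.

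**Definition 2 (Safe States and Observables).** A state $z$ is *regular* if $\psi_j(z_j)<1$ for all $j$. It is *safe* if $\psi_j(z_j)=0$ for all $j$. The regular states form an open set $\Omega$. An *observable* is a continuous psh function $u:\Omega\to[0,1]$.

Thus $\psi_j$ measures the violation of a convex specification at layer $j$. Nothing is assumed about the model once the violation reaches $1$.

*Continuous-depth models.* Consider $\partial_tx=f(t,x)$ on $[0,T]$ with flow $\chi(t,x)$, where $f$ is real on real states and piecewise continuous in $t$. For a compact convex $K\subset\mathbb C^n$, put $K^s=\{z:\operatorname{dist}(z,K)<s\}$. We assume that for some $\rho,M>0$,
$$f(t,\cdot)\text{ is holomorphic on }K^{2\rho},\qquad |f|\le M\text{ there}.\tag{1}$$
Let $k=\lceil MT/\rho\rceil$ and $\Delta=T/k$. Let $F_j$ be the flow from time $(j-1)\Delta$ to time $j\Delta$, and let $\psi_j=\operatorname{dist}(\cdot,K)/\rho$. One step moves a state by at most $\rho$. This gives a layered model with
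$$\Lambda_j=4,\qquad H=\lceil MT/\rho\rceil\ln4 .$$
Every $\chi(t,\cdot)$ is holomorphic on $\Omega$, and its norm is at most $B:=\sup_{z\in K^{2\rho}}|z|$.

For example, take the CT-RNN $\dot x=-x+W\tanh(x)+b$ with the maximum norm. Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, condition (1) holds with
$$K=\{|\operatorname{Re}z_i|\le c,\ |\operatorname{Im}z_i|\le\pi/8\},\quad \rho=\pi/16,\quad M=c+1+\|W\|_{\infty\to\infty}+\|b\|_\infty .$$
Whenever we call a bound independent of $n$, we mean that $n$ enters only through these constants.

**Definition 3 (Sampling Law).** For $\sigma>0$, let $\nu$ be the law of $x_0+\sigma\lambda Z$. Here $Z$ has density $\pi^{-n}e^{-\|z\|^2}$ on $\mathbb C^n$, and $\lambda$ is independent of $Z$ and uniform on the annulus $\mathcal A=\{\lambda\in\mathbb C:1\le|\lambda|\le2\}$.

## 4 Main Results

Our first theorem turns a statement about most complex perturbations into a statement about every state of a ball. For $a>0$ and $\eta\in(0,1]$, put
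$$\ell=\Big\lceil H+\ln\frac2\eta\Big\rceil,\qquad p=\frac{e^{-(a+1)^2}}{33\,\ell}.\tag{2}$$

**Theorem 1 (Violations Cannot Hide).** *Consider a layered model, an observable $u$, and a number $b\ge0$. Suppose that*
$$\nu\{z: z\text{ is not safe, or }u(z)>b\}\le p .$$
*Then every $x\in B^{\mathbb C}(x_0,a\sigma)$ is regular and satisfies*
$$\psi_j(x_j)\le\eta/2\ \text{ for all }j,\qquad u(x)\le b+\eta .$$

All full proofs are in the Appendix. *Proof sketch:* We construct a psh function $V\ge0$ on $\mathbb C^n$ whose positivity set is the event above. A violation at $x$ forces $V(x)>e^{-\ell}$. Through any $x$ in the ball we find a complex line on which $V$ is positive on at most a fraction $1/(33\ell)$ of an annulus. Moving inward across $\ell$ concentric circles then reduces the maximum of $V$ by a factor $e^{-\ell}$.

The gains $\Lambda_j$ thus enter the failure probability only through the *logarithm* of their product. A tolerance bound for the sample maximum gives the statistical form.

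**Theorem 2 (Statistical Maximum Principle).** *Let $u_1,\dots,u_m$ be observables and $\gamma\in(0,1)$. Draw $z^1,\dots,z^N$ independently from $\nu$, where*
$$N=\big\lceil 33\,e^{(a+1)^2}\,\ell\,\ln(m/\gamma)\big\rceil .\tag{3}$$
*With probability at least $1-\gamma$, either some sample is not safe, or every $x\in B^{\mathbb C}(x_0,a\sigma)$ is regular and satisfies*
$$\psi_j(x_j)\le\eta/2\ \text{ for all }j,\qquad u_j(x)\le\max_iu_j(z^i)+\eta\ \text{ for }j=1,\dots,m .$$

We now apply this to a flow satisfying (1), with initial ball $\mathcal B_0=B(x_0,\delta_0)$ and reporting times $t_1,\dots,t_m\in[0,T]$. For a Taylor order $D\ge0$, a factor $\mu>1$ and a floor $\epsilon>0$, set
$$\bar B=\max\Big\{\mu\epsilon,\ (D+2)B\big(8Be^{2k}/\rho\big)^D\Big\},\qquad \eta=\frac{\ln\mu}{\ln(\bar B/\epsilon)} .\tag{4}$$

> **Algorithm 1: HoloTube**
>
> **Require:** $\mathcal B_0$, times $t_j$, radius $r\ge\delta_0$, parameters $a,D,\mu,\epsilon,\gamma$
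>
> 1. Set $\sigma\leftarrow r/a$, and compute $N$ from (2)–(4).
> 2. Integrate $x_0$. **Abstain** if it is not safe.
> 3. Compute the degree-$D$ Taylor polynomial $P_j$ of $\chi(t_j,\cdot)$ at $x_0$.
> 4. Sample $z^1,\dots,z^N$ from $\nu$ and integrate them. **Abstain** if one is not safe.
> 5. Set $b_j\leftarrow\max\{\epsilon,\ \max_i|\chi(t_j,z^i)-P_j(z^i)|\}$.
> 6. Set $\epsilon_j\leftarrow\mu\,(\delta_0/r)^{D+1}\,b_j$.
> 7. **Return** the $\epsilon_j$-neighborhoods of $P_j(\mathcal B_0)$, for $j=1,\dots,m$.

For fixed $a$, the number of samples is
$$N=O\Big(\Big(1+\frac{MT}{\rho}+\ln\frac{\ln(\bar B/\epsilon)}{\ln\mu}\Big)\Big\lceil\ln\frac m\gamma\Big\rceil\Big).$$

**Theorem 3 (Soundness and Tightness of HoloTube).** *Assume (1).*

1. *With probability at least $1-\gamma$, HoloTube either abstains or*
$$|\chi(t_j,x)-P_j(x)|\le\epsilon_j\qquad\text{for all }x\in\mathcal B_0\text{ and all }j.$$
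2. *Let $R=4\sigma\big(\sqrt n+\sqrt{\ln(N/\gamma)}\big)$, and suppose that all states of $B^{\mathbb C}(x_0,R)$ are safe. Then with probability at least $1-\gamma$, HoloTube does not abstain and*
$$\epsilon_j\le\mu\Big(\frac{\delta_0}{r}\Big)^{D+1}\max\Big\{\epsilon,\ 2^{-D}\max_{z\in B^{\mathbb C}(x_0,R)}|\chi(t_j,z)-\chi(t_j,x_0)|\Big\}.$$

Part 1 has no stability hypothesis. In part 2, the error at time $t_j$ is controlled by the true spread of the complex executions *at that time*. There is no factor $e^{LT}$ and no contribution from earlier steps.

For $D=0$ and $r=\delta_0$, the output is GoTube's formula, $\mu$ times the sample maximum, now applied to complex samples. For $D=1$ and $|\cdot|=\|\cdot\|$, let $A_j=\partial_x\chi(t_j,x_0)$. The reachable set is then within Hausdorff distance $\epsilon_j$ of an explicit ellipsoid, and its radius about the center execution lies in $\delta_0\|A_j\|\pm\epsilon_j$. The output therefore certifies its own tightness.

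Complex arithmetic is not essential. Each complex sample can be replaced by a test along a real line, in the spirit of low-degree testing (Rubinfeld and Sudan 1996). Let $K_{-\kappa}$ be the set of points whose closed $\kappa$-ball lies in $K$.

**Theorem 4 (Real Simulations Suffice).** *Assume (1). Let $0<\kappa\le\rho$ and $J=\lceil6k\ln(20kB/\kappa)\rceil$. Given $z\in\mathbb C^n$, there is a procedure that uses $J+1$ real trajectories and has two properties.*

1. *If it does not abstain, then $z$ is safe and the procedure returns $\chi(t,z)$ to within $\kappa$, for every requested $t\in[0,T]$.*
2. *It does not abstain if all executions from $B^{\mathbb C}(x_0,4\|z-x_0\|)$ lie in $K_{-2\kappa}$ at the times $j\Delta$.*

Use this procedure in step 4 and add $\kappa$ to each $b_j$. HoloTube then remains sound and needs $N(J+1)=\tilde O(T^2)$ real trajectories.

## 5 Optimality

Consider flows in dimension $n+1$ that satisfy (1) with the maximum norm, $K$ the closed unit polydisc, $\rho=1$ and $M=30$. Let $x_0=0$ and $0<r\le1/2$. The problem $\mathrm{Gap}(r)$ asks a verifier to

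- **accept** if all executions from $B^{\mathbb C}(0,1/2)$ stay in $K$, and
- **reject** if some real $x\in B(0,r)$ has $|\chi(T,x)|\ge2$.

A *query* specifies a starting time and a complex state. It returns the exact trajectory from that state, together with its Jacobian. Queries may be adaptive. A randomized verifier may err with probability $1/3$.

Theorem 2, with $u=0$ and $\eta=1$, solves this problem by accepting when all samples are safe. Taking $a=1$ solves $\mathrm{Gap}\big(c/\sqrt{n+\ln T}\big)$ with $O(T)$ queries, for an absolute constant $c>0$ and $T\ge2$. For a budget $CT^2\le N\le e^n$ with $C$ large, taking $(a+1)^2=\frac12\ln N$ solves $\mathrm{Gap}\big(c\sqrt{\ln N/n}\big)$. In both cases the samples lie in $B^{\mathbb C}(0,1/2)$ with the required probability, by (7) below.

**Theorem 5 (Lower Bounds).** *There is an absolute constant $C$ such that the following hold for $n\ge2$.*

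**(a) The radius is optimal.** *If $T\ge C\ln(nN)\ln n$ and $r\ge C\sqrt{\ln(nN)/n}$, then no randomized verifier solves $\mathrm{Gap}(r)$ with $N$ queries.*

**(b) Randomness is necessary.** *If $1\le d\le n$ is an integer and $T\ge3+2d\ln(6\sqrt n/r)$, then every deterministic verifier for $\mathrm{Gap}(r)$ needs at least $\lfloor n/d\rfloor^d/(2n+2)$ queries.*

**(c) Real safety is not enough.** *Suppose that the verifier must accept whenever all executions from the real ball $B(0,1/2)$ stay in $K$. If $\min(n,T)\ge C$ and $r\ge e^{-T/3}$, then every randomized verifier needs more than $e^{\min(n,T)/C}$ queries.*

*Proof sketch:* The flow evaluates a hidden multilinear form and amplifies the result. In (a) and (c), the form is Gaussian, with or without a planted rank-one term. In (b), it is chosen to vanish on all queries.

Part (a) matches the upper bound up to a constant when $N\ge n+CT^2$. In part (b), take $r=1/n$, $T=\sqrt n$ and $d=\Theta(T/\ln n)$. Deterministic verification then needs $e^{\Omega(T)}$ simulations, while $O(T)$ random ones suffice.

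Finally, the dependence on the horizon in Theorems 1 and 2 has the correct order.

**Proposition 1.** *Let $\dot z=z^2$, let $K$ be the unit disc, and let $x_0=0$, $T\ge4$ and $\sigma=1/T$. The real state $\sigma$ blows up at time $T$, yet a sample from $\nu$ leaves $K$ with probability at most $9/T$.*

## 6 Discussions, Scope and Conclusions

For analytic models, statistical verification can give worst-case guarantees without covering the initial set. Among simulation-based methods, it is exponentially cheaper than deterministic verification.

**HoloTube versus GoTube?** HoloTube fixes its sample size in advance and estimates no Lipschitz constants. In exchange, it abstains when complex executions leave $K$, which can happen even if all real executions are safe. Theorem 5(c) shows that an efficient simulation-based verifier must abstain on some such systems.

**Is the factor $\sqrt n$ always paid?** No. Suppose that the layers are affine, that the specification consists of $I$ real half-space constraints in total, and that $B^{\mathbb C}(x_0,R)$ is safe. A sample violates a given constraint with probability at most $e^{-R^2/(4\sigma^2)}$. Hence $\sigma=R/\big(2\sqrt{\ln(IN/\gamma)}\big)$ passes with probability at least $1-\gamma$.

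**What about numerical error?** The theorems are stated for exact simulation. Soundness is preserved if each sample is integrated with a validated enclosure and steps 4 and 5 are evaluated conservatively. Only single points need to be enclosed. The extrapolation in Theorem 4 requires $O(J)$ additional bits of precision.

**Limitations of HoloTube.** Analyticity is essential, so ReLU networks are not covered. The explicit polynomials $P_j$ have size $n^{O(D+1)}$. The constants in (3) are not optimized, and we report no experiments. The lower bounds concern simulation access and do not restrict verifiers that inspect the weights.

**Future of HoloTube.** It remains open whether a deterministic verifier that reads the weights can match Theorem 2 in polynomial time. It would also be useful to train models for safety under complex noise, since Theorem 1 converts that average-case objective into a worst-case certificate.

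## References

- Akametalu, A. K.; Ghosh, S.; Fisac, J. F.; Tomlin, C. J. 2018. A minimum discounted reward Hamilton–Jacobi formulation for computing reachable sets. arXiv:1809.00706.
- Brieden, A.; Gritzmann, P.; Kannan, R.; Klee, V.; Lovász, L.; Simonovits, M. 2001. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48.
- Brolin, H. 1965. Invariant sets under iteration of rational functions. *Ark. Mat.* 6.
- Brudnyi, A. 1999. Local inequalities for plurisubharmonic functions. *Ann. of Math.* 149.
- Calafiore, G. C.; Campi, M. C. 2006. The scenario approach to robust control design. *IEEE Trans. Automat. Control* 51.
- Carleman, T. 1933. Sur une inégalité différentielle dans la théorie des fonctions analytiques. *C. R. Acad. Sci. Paris* 196.
- Chen, X.; Ábrahám, E.; Sankaranarayanan, S. 2013. Flow\*: An analyzer for non-linear hybrid systems. *CAV*.
- Cohen, J.; Rosenfeld, E.; Kolter, J. Z. 2019. Certified adversarial robustness via randomized smoothing. *ICML*.
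- Gruenbacher, S.; et al. 2020. Lagrangian reachtubes: The next generation. arXiv:2012.07458.
- Gruenbacher, S.; et al. 2021. On the verification of neural ODEs with stochastic guarantees. *AAAI*.
- Gruenbacher, S.; Lechner, M.; Hasani, R.; Rus, D.; Henzinger, T. A.; Smolka, S. A.; Grosu, R. 2022. GoTube: Scalable stochastic verification of continuous-depth models. arXiv:2107.08467.
- Lew, T.; Janson, L.; Bonalli, R.; Pavone, M. 2022. A simple and efficient sampling-based algorithm for general reachability analysis. arXiv:2112.05745.
- Liu, J.; Tabbara, I.; Sibai, H.; Mallada, E. 2026. Fundamental limits of sampling-based reachability: Geometry and flow distortion. arXiv:2610.40473.
- Montanari, A.; Richard, E. 2014. A statistical model for tensor PCA. *NeurIPS*.
- Nazarov, F.; Polterovich, L.; Sodin, M. 2005. Sign and area in nodal geometry of Laplace eigenfunctions. *Amer. J. Math.* 127.
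- Nazarov, F.; Sodin, M.; Volberg, A. 2003. Local dimension-free estimates for volumes of sublevel sets of analytic functions. *Israel J. Math.* 133.
- Rubinfeld, R.; Sudan, M. 1996. Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.* 25.
- Sivaramakrishnan, V.; et al. 2026. SAVER-Tubes: Sampling-based verification of black-box systems with stochastic reach tubes. arXiv:2612.31599.
- Trefethen, L. N. 2013. *Approximation Theory and Approximation Practice*. SIAM.
- Zhang, B.; Yap, C. 2026. Covers for initial value problem: Complete validated algorithms with complexity analysis. arXiv:2602.00162.

## Appendix: Proofs of the Theorems

### Three lemmas

**Lemma 1 (Discounted Violation).** *Given a layered model, an observable $u$ and $b\ge0$, there is a continuous psh function $V:\mathbb C^n\to[0,\infty)$ with these properties.*

1. *$V(z)=0$ if and only if $z$ is safe and $u(z)\le b$.*
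2. *$\psi_0\le V\le\max(\psi_0,1/2)$.*
3. *If $V(z)<e^{-H}$, then $z$ is regular, $\psi_j(z_j)\le e^HV(z)$ for all $j$, and $u(z)\le b+2e^HV(z)$.*

*Proof.* Put $\Pi_0=1$ and $\Pi_j=\Lambda_1\cdots\Lambda_j$, so that $\Pi_k=e^H$. Let $j^*(z)$ be the first index with $\psi_j(z_j)\ge1$, and let $j^*(z)=k+1$ if $z$ is regular. Define
$$V_j(z)=\frac{\psi_j(z_j)}{\Pi_j}\quad(j\le k),\qquad V_{k+1}(z)=\frac{\max(u(z)-b,0)}{2\Pi_k},\qquad V(z)=\max_{j\le j^*(z)}V_j(z).$$
The function $V_j$ is defined, continuous and psh on the open set $\{j^*\ge j\}$. On that set, Definition 1 and the bound $u\le1$ give
$$V_j\le\frac1{2\Pi_{j-1}}\qquad(1\le j\le k+1).\tag{5}$$

Fix $\hat z$ and let $i=j^*(\hat z)$. We claim that $V=\max_{j\le i}V_j$ near $\hat z$. Near $\hat z$ we have $j^*\ge i$, so the claim is immediate if $i=k+1$.

If $i\le k$, then $V_i(\hat z)\ge1/\Pi_i$, and hence $V_i>1/(2\Pi_i)$ near $\hat z$. By (5), every $V_j$ with $j>i$ is at most $1/(2\Pi_i)$ wherever it is defined. These terms do not affect the maximum, which proves the claim. Thus $V$ is locally a finite maximum of continuous psh functions.

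Property 1 follows from the definition, and property 2 from (5). If $z$ is not regular, then $V(z)\ge1/\Pi_{j^*(z)}\ge e^{-H}$. If $z$ is regular, then $V(z)\ge V_j(z)$ for all $j\le k+1$. These two facts give property 3. ∎

**Lemma 2 (Thin Positivity Sets).** *Let $v\ge0$ be continuous and subharmonic on $\mathbb C$, with $v\le1$ on $\{|\lambda|\le3/2\}$. Let $q$ be the fraction of the area of $\mathcal A$ on which $v>0$. Then $v(0)\le(12\ell q)^\ell$ for every integer $\ell\ge1$.*

*Proof.* Let $\bar v(s)=\max_{|\lambda|\le s}v(\lambda)$. Let $L(s)$ be the length of the part of the circle $|\lambda|=s$ on which $v>0$. At points with $|\lambda|\le s-h$, the Poisson kernel of that circle is at most $2s/h$. Therefore
$$\bar v(s-h)\le\frac{2s}h\cdot\frac{L(s)}{2\pi s}\,\bar v(s)=\frac{L(s)}{\pi h}\,\bar v(s).\tag{6}$$
Take $h=1/(2\ell)$ and $s_i=1+(i-\xi)h$ for $0\le i\le\ell$, where $\xi\in[0,1]$. Since $\mathcal A$ has area $3\pi$,
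$$\int_0^1\sum_{i=1}^\ell L(s_i)\,d\xi=\frac1h\int_1^{3/2}L(s)\,ds\le\frac{3\pi q}h .$$
Choose $\xi$ for which the sum is at most $3\pi q/h$. Apply (6) at $s_1,\dots,s_\ell$, and then the inequality of arithmetic and geometric means:
$$v(0)\le\bar v(s_0)\le\bar v(s_\ell)\prod_{i=1}^\ell\frac{L(s_i)}{\pi h}\le\Big(\frac{3q}{\ell h^2}\Big)^\ell=(12\ell q)^\ell.\qquad∎$$

**Lemma 3 (A Good Line through Every Point).** *Let $E\subset\mathbb C^n$ be Borel and $x\in B^{\mathbb C}(x_0,a\sigma)$. There is $y\in\mathbb C^n$ such that $\{\lambda\in\mathcal A:x+\lambda y\in E\}$ occupies at most a fraction $e^{(a+1)^2}\nu(E)$ of $\mathcal A$.*

*Proof.* By translation, scaling and unitary invariance, assume $x_0=0$, $\sigma=1$ and $x=(a',0,\dots,0)$ with $0\le a'\le a$. Let $Y=(\xi,Z_2,\dots,Z_n)$, where $\xi$ is uniform on the unit disc and independent of the $Z_i$.

Fix $\lambda\in\mathcal A$ and put $s=|\lambda|$. Each of $x+\lambda Y$ and $\lambda Z$ has independent coordinates, and coordinates $2,\dots,n$ have the same laws in both. The first coordinate of $x+\lambda Y$ has density $1/(\pi s^2)$ on the disc $|\zeta-a'|\le s$. On that disc, the first coordinate of $\lambda Z$ has density
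$$\frac{e^{-|\zeta|^2/s^2}}{\pi s^2}\ge\frac{e^{-(a'/s+1)^2}}{\pi s^2}\ge\frac{e^{-(a+1)^2}}{\pi s^2}.$$
Hence $\Pr(x+\lambda Y\in E)\le e^{(a+1)^2}\Pr(\lambda Z\in E)$. Average over $\lambda\in\mathcal A$. By Fubini's theorem, some value $y$ of $Y$ has the required property. ∎

### Proof of Theorem 1

Take $V$ from Lemma 1 and let $E=\{V>0\}$, so that $\nu(E)\le p$. Fix $x\in B^{\mathbb C}(x_0,a\sigma)$ and take $y$ from Lemma 3. The function $v(\lambda)=V(x+\lambda y)$ is subharmonic, and it is positive on a fraction $q\le1/(33\ell)$ of $\mathcal A$.

We check that $v\le1$ on the disc $|\lambda|\le3/2$. The set $\{\lambda:\psi_0(x+\lambda y)=0\}$ is closed and convex. If it missed a point of this disc, it would miss a half-plane containing that point. After a rotation, $v$ would then be positive on
$$\{|\lambda|\le2,\ \operatorname{Re}\lambda\ge3/2\}\subset\mathcal A .$$
This segment has area $4\arccos\frac34-\frac{3\sqrt7}4>0.9$. That would give $q>1/11$, a contradiction. Thus $\psi_0(x+\lambda y)=0$ on the disc, and $v\le1/2$ there by Lemma 1(2).

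Lemma 2 now yields
$$V(x)\le(12/33)^\ell\le e^{-\ell}\le\frac\eta2e^{-H}.$$
Lemma 1(3) gives the conclusion. ∎

### Proof of Theorem 2

Fix $j$. Let $\tilde u=u_j$ on safe states and $\tilde u=+\infty$ elsewhere. Put
$$b^*=\inf\{b\in[0,\infty]:\nu(\tilde u>b)\le p\}.$$
Then $\nu(\tilde u>b^*)\le p$ and $\nu(\tilde u\ge b^*)\ge p$. The probability that all samples have $\tilde u<b^*$ is therefore at most $(1-p)^N\le\gamma/m$.

By a union bound, with probability at least $1-\gamma$, every $j$ satisfies $\nu(\tilde u>b)\le p$ for $b=\max_i\tilde u(z^i)$. If all samples are safe, then $b=\max_iu_j(z^i)$, and this inequality is the hypothesis of Theorem 1. ∎

### Proof of Theorem 3

We may assume that $x_0$ is safe. Put $e_j=\chi(t_j,\cdot)-P_j$.

*A crude bound on $e_j$.* By Cauchy's estimate, $f(t,\cdot)$ is $2M/\rho$-Lipschitz on the convex set $K^{3\rho/2}$. The center execution stays within distance $\rho$ of $K$. By Grönwall's inequality, an execution from $x_0+y$ with $|y|\le\rho e^{-2k}/4$ stays within $\rho/4$ of the center execution. Hence $x_0+y$ is regular.

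By Cauchy's estimate again, the homogeneous Taylor term of degree $d$ of $\chi(t_j,\cdot)$ at $x_0$ has norm at most $B(4e^{2k}|y|/\rho)^d$, for all $y$. On $\Omega$ we have $|z-x_0|\le2B$. Summing over $d\le D$ shows that $|e_j|\le\bar B$ on $\Omega$.

*Part 1.* The functions
$$u_j=\frac{\ln^+(|e_j|/\epsilon)}{\ln(\bar B/\epsilon)}$$
are therefore observables. Apply Theorem 2 with $\eta$ as in (4). With probability at least $1-\gamma$, either the algorithm abstains, or $B^{\mathbb C}(x_0,r)\subset\Omega$ and $|e_j|\le\mu b_j$ on this ball for all $j$.

The map $e_j$ vanishes to order at least $D+1$ at $x_0$. The Schwarz lemma on each complex line through $x_0$ gives
$$|e_j(x)|\le(\|x-x_0\|/r)^{D+1}\mu b_j\le\epsilon_j\qquad(x\in\mathcal B_0).$$

*Part 2.* Gaussian concentration gives $\Pr(\|Z\|>\sqrt n+t)\le e^{-t^2}$. Thus, with probability at least $1-\gamma$,
$$\max_i\|z^i-x_0\|\le2\sigma\big(\sqrt n+\sqrt{\ln(N/\gamma)}\big)=R/2.\tag{7}$$
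On this event all samples are safe. Let $S_j$ be the maximum of $|\chi(t_j,z)-\chi(t_j,x_0)|$ over $B^{\mathbb C}(x_0,R)$. On $B^{\mathbb C}(x_0,R/2)$, the Taylor term of degree $d\ge1$ has norm at most $2^{-d}S_j$. Hence $|e_j(z^i)|\le\sum_{d>D}2^{-d}S_j=2^{-D}S_j$. ∎

### Proof of Theorem 4

Let $E_s$ be the open region bounded by the ellipse with foci $\pm1$ and semiaxes summing to $s$. Suppose that $g$ is holomorphic on $E_s$ with $|g|\le B$. Its Chebyshev coefficients satisfy $|c_l|\le2Bs^{-l}$. At the nodes $\cos(\pi i/J)$, $0\le i\le J$, each Chebyshev polynomial $T_l$ with $l>J$ agrees with some $T_{l'}$ with $l'\le J$ (Trefethen 2013, Chapters 4 and 8). Since $|T_l|\le(s')^l$ on $E_{s'}$, the interpolant $\hat g$ at these nodes satisfies
$$|g-\hat g|\le4B\sum_{l>J}(s'/s)^l\quad\text{on }E_{s'},\qquad1<s'<s.\tag{8}$$

Write $z=x+\mathrm iy$ with $x,y$ real, and put $g_t(\lambda)=\chi(t,x+\lambda y)$. The procedure simulates the $J+1$ real states corresponding to the nodes and forms the interpolants $\hat g_t$. It abstains unless these simulations exist and
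$$\hat g_{j\Delta}(E_5)\subset K_{-\kappa}\qquad(0\le j\le k).$$
Otherwise it returns $\hat g_t(\mathrm i)$.

*Part 1.* Let $s_j=5-2j/k$. We show by induction that $g_{j\Delta}$ is holomorphic on $E_{s_j}$ with values in $K$. This holds for $j=0$, because $g_0=\hat g_0$.

Suppose that it holds for some $j<k$. For $t\in[j\Delta,(j+1)\Delta]$, the map $g_t$ is then holomorphic and bounded by $B$ on $E_{s_j}$. Since $s_{j+1}/s_j\le1-2/(5k)$, inequality (8) gives
$$|g_t-\hat g_t|\le10kB\,e^{-2J/(5k)}\le\kappa\quad\text{on }E_{s_{j+1}}.$$
At $t=(j+1)\Delta$, the test therefore implies $g_t(E_{s_{j+1}})\subset K$. This completes the induction. Since $\mathrm i\in E_3\subset E_{s_j}$ for all $j$, part 1 follows.

*Part 2.* For $\lambda\in E_6$ we have $|\lambda|<3.1$, so $\|x+\lambda y-x_0\|\le4\|z-x_0\|$. Thus each $g_{j\Delta}$ is holomorphic on $E_6$ with values in $K_{-2\kappa}$. By (8), its interpolation error on $E_5$ is at most $20B(5/6)^J\le\kappa$. The test passes. ∎

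### Proof of Theorem 5

*The flows.* Use states $(x,y)\in\mathbb C^n\times\mathbb C$. Let $P$ be a real polynomial with $|P|\le e^\tau$ on the polydisc of radius $3$. Keep $x$ fixed and run, in order,
$$\dot y=-y\ \text{ for time }\tau,\qquad\dot y=e^{-\tau}P(x)\ \text{ for time }1,\qquad\dot y=y\ \text{ for time }\tau .$$
Use the zero field for any remaining time. This flow satisfies (1). It sends $(x,y)$ to $(x,y+P(x))$, and $|y(t)|\le|y|+|P(x)|$ throughout. The answer to a query is determined by $P$ and $\nabla P$ at one complex point.

Take $d$ disjoint blocks $x^1,\dots,x^d$ of $w$ coordinates each, with $n_1=dw\le n$. For $G\in(\mathbb R^w)^{\otimes d}$, let $P_G(x)=G(x^1,\dots,x^d)$. If $P$ is a fixed multiple of $P_G$, then $N$ queries reveal at most
$$Q=2(n_1+1)N$$
real linear functionals of $G$.

For (a) and (c) we use a spiked tensor model, as in Montanari and Richard (2014). Let $G$ have independent standard Gaussian entries. Independently, let $v=(v^1,\dots,v^d)$ be uniform in $\{\pm1\}^{n_1}$. Put
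$$S_v=v^1\otimes\dots\otimes v^d,\qquad\theta=\frac1{10\sqrt Q},\qquad\beta=4\cdot3^d\sqrt{n_1}.$$

**Lemma 4 (An Invisible Spike).**

1. *With probability at least $0.99$, $|P_G(x)|\le\beta\prod_l\|x^l\|$ for all complex $x$.*
2. *For any algorithm that adaptively evaluates $Q$ real linear functionals, the probabilities of accepting $G$ and of accepting $G+\theta S_v$ differ by at most $1/20$.*

*Proof.* Take a $1/2$-net of the unit sphere of $\mathbb R^w$ with at most $5^w$ points. The values of $P_G$ on tuples of net points are standard Gaussians. They are all at most $4\sqrt{n_1}$ in absolute value, except with probability $2\cdot5^{n_1}e^{-8n_1}<0.01$. Passing from the net to real unit vectors costs a factor $2$ per block. Passing to complex unit vectors costs a further factor $\sqrt2$ per block. This proves part 1.

For part 2, fix the algorithm's internal randomness. Orthonormalize its functionals successively to $\alpha_1,\alpha_2,\dots$, discarding redundant ones. Conditionally on the past, the next answer is $\mathcal N(0,1)$ for input $G$. For input $G+\theta S_v$ with $v$ fixed, it is $\mathcal N(\theta\langle\alpha_i,S_v\rangle,1)$.

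The Kullback–Leibler divergence of the first transcript law from the second is thus $\frac{\theta^2}2\,\mathbb E\sum_i\langle\alpha_i,S_v\rangle^2$, where the expectation is taken for input $G$. For that input the $\alpha_i$ do not depend on $v$. Since $S_v$ has identity second-moment matrix, the average divergence over $v$ is at most $\theta^2Q/2$. Pinsker's and Jensen's inequalities bound the total variation distance by $\theta\sqrt Q/2=1/20$. ∎

Suppose that, on the event in Lemma 4(1), the flow built from $G$ must be accepted and the flow built from $G+\theta S_v$ must be rejected. A correct verifier then accepts the first with probability at least $0.66$ and the second with probability at most $0.34$. This contradicts Lemma 4(2). We arrange this situation in (a) and (c).

*Part (a).* Take $d=\lceil\ln(200\sqrt{2n(n+1)N})\rceil$ and $w=\lfloor n/d\rfloor$. For large $C$, the hypothesis on $r$ and the bound $r\le1/2$ imply $r\sqrt w\ge9$.

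Multiply both forms by $c=d^{d/2}/(2\beta)$. Since $\prod_l\|x^l\|\le(\|x\|/\sqrt d)^d$, we have $|cP_G|\le1/2$ on the complex unit ball. The first flow must therefore be accepted.

At the real point $x=rv/\sqrt{n_1}$, the spike contributes
$$c\theta\big(r\sqrt{w/d}\big)^d=\frac\theta{2\beta}(r\sqrt w)^d\ge\frac{3^d}{80\sqrt{n_1Q}}\ge\frac52 .$$
The execution from $(x,0)$ ends with $|y|\ge2$, so the second flow must be rejected.

Both polynomials are bounded by $(3n)^d$ on the polydisc of radius $3$. A horizon of $2d\ln(3n)+1=O(\ln(nN)\ln n)$ is therefore enough.

*Part (b).* Let $w=\lfloor n/d\rfloor$ and $\tau=(T-1)/2$. Run the verifier on $P=0$, which it must accept. If $N<w^d/(2n+2)$, then some $G\ne0$ is annihilated by all the functionals revealed in this run.

Normalize $G$ so that the maximum of $|P_G|$ on the real cube $[-1,1]^{n_1}$ is $1$. By multilinearity, it is attained at a vertex $v$. Splitting each block into real and imaginary parts gives $|P_G|\le6^d$ on the polydisc of radius $3$. Thus $P=e^\tau6^{-d}P_G$ is admissible.

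The verifier receives the same answers for this $P$ and accepts. However, $x=rv/\sqrt n$ has norm at most $r$, and
$$|P(x)|=e^\tau\big(r/(6\sqrt n)\big)^d\ge e>2 .$$
So this flow had to be rejected.

*Part (c).* Take $w=144$ and $d=\lfloor\min(n,T)/144\rfloor$. Precede the construction by the phase $\dot x_i=x_i-x_i^3$, $\dot y=0$, run for time $T/2$. This field is bounded by $30$ on the polydisc of radius $3$, and it reveals nothing about $G$. It preserves the real unit cube. It sends $e^{-T/2}v$ to $tv$, where $t=(2-e^{-T})^{-1/2}\in[1/2,1]$.

Multiply both forms by $c=1/(2\beta\,12^d)$. Then $|cP_G|\le1/2$ on the real unit cube, so the first flow must be accepted. At $tv$, the spike contributes
$$c\theta(144t)^d\ge\frac{\theta\,6^d}{2\beta}=\frac{2^d}{80\sqrt{n_1Q}}.$$
For large $C$, this is at least $5/2$ whenever $\min(n,T)\ge C$ and $N\le e^{\min(n,T)/C}$. Moreover, $\|e^{-T/2}v\|\le\sqrt T\,e^{-T/2}\le e^{-T/3}$. The second flow must therefore be rejected.

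Both polynomials are bounded by $36^d$ on the polydisc of radius $3$. The remaining phases thus take time $2d\ln36+1\le T/2$. ∎

### Proof of Proposition 1

For $z\ne0$, the solution is $1/(z^{-1}-t)$, so $z=1/T$ blows up at time $T$. The execution leaves the unit disc only if $z^{-1}$ lies within distance $1$ of $[0,T]$. Equivalently, $\zeta=\sigma/z$ lies within distance $1/T$ of $[0,1]$. This region has area $2/T+\pi/T^2\le3/T$.

Under $\nu$, the variable $z/\sigma$ has density at most $\pi^{-1}e^{-|\cdot|^2/4}$. Hence $\zeta$ has density at most
$$\pi^{-1}|\zeta|^{-4}e^{-1/(4|\zeta|^2)}\le\frac{64}{\pi e^2}<3 .$$
The probability of leaving $K$ is therefore at most $9/T$. ∎
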